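# Sharp Rates for Positive Definite Correlation Estimation Using Penalties With the Same Thresholding Rule

Claude

*Autonomous unpublished manuscript*

*Abstract*—The hard-thresholding penalty and the $\ell_0$ penalty generate the same thresholding rule. We ask whether they remain interchangeable in the positive definite correlation estimator of Wen, Yang, Liu and Qiu. They do not. The worst ratio of their optimal values has order $\sqrt k$, where $k$ measures row sparsity. For matrices whose rows satisfy $\sum_{j\ne i}|\Theta_{ij}|^p\le M$, the hard penalty retains the squared Frobenius rate of thresholding, while the $\ell_0$ penalty loses a factor of exact order $M^{p/2}$. More generally, we determine the rate for every $\ell_q$ penalty and every distance between the true minimum eigenvalue and the imposed bound. The loss disappears when the diagonal is left free. We also show that no estimator can combine the eigenvalue bound and a unit diagonal with both the sparsity and the accuracy of thresholding.

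## I. INTRODUCTION

Thresholding is a standard way to estimate a large sparse covariance matrix [2], [3]. It attains minimax rates [4], but its output can be indefinite [5]. A common remedy is to write the thresholding rule as a penalized least squares problem and add an eigenvalue constraint. This was done for the lasso in [6], [7]. Wen, Yang, Liu and Qiu [1] extended it to general nonconvex penalties. They estimate the correlation matrix first, so as to exploit its known diagonal.

This recipe is ambiguous, because a rule with a jump arises from many penalties [8]. For hard thresholding, [1] lists two: the hard-thresholding penalty and the $\ell_0$ penalty. *Does the choice matter once the constraint is added?*

Earlier results do not distinguish them. In unconstrained least squares with a normalized design, the two have the same optimal value [9]. The first is the perspective relaxation of the second [10], and related relaxations have small gaps for data of low rank [11]. The theory for approximately sparse matrices in [1], following [7], assumes that the constraint is inactive, so the two estimators coincide. The nonconvex analyses in [12], [13] keep the true eigenvalues away from zero. The Frobenius bound of [6] allows an active constraint, but covers only the lasso.

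We show that the choice changes the rate of convergence. The rate is governed by the shape of the penalty near the origin, on an interval that the thresholding rule jumps over. Our upper bounds use spectral sparsification [14], [15] and linear shrinkage [16]. The main new ingredient is a family of correlation matrices whose tiny entries are very costly to remove while the diagonal stays fixed.

Section II fixes the setting. Section III compares the optimal values, and Section IV gives the statistical rates. Section V treats arbitrary sparse estimators. Section VI constructs the extremal matrices, and Section VII concludes.

We write $\|X\|_2$, $\|X\|_F$ and $\|X\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\varphi_{\min}$ for the minimum eigenvalue. The quantities $\|X\|_0$ and $\|X\|_1$ are the number and the absolute sum of the nonzero *off-diagonal* entries. All estimates are symmetric. Positive constants $c,C$ depend at most on the exponents $p,q$.

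## II. BACKGROUND

Throughout, $d\ge2$, $0<\lambda\le1$ and $0\le\varepsilon\le1/2$.

*A. Generalized Thresholding Estimator*

Given a symmetric $d\times d$ matrix $S$, a thresholding estimator minimizes

$$F(X)=\tfrac12\|X-S\|_F^2+\sum_{i\ne j}g(X_{ij}).$$

We write $F_H$ and $F_0$ for the objectives with

$$g_H(x)=\tfrac12\big[\lambda^2-(\lambda-|x|)_+^2\big],\qquad g_0(x)=\tfrac12\lambda^2 I(x\ne0).$$

Both give the rule $x\mapsto xI(|x|>\lambda)$, apart from ties. (The factor $1/2$ in $g_H$, omitted in [1], is needed for the threshold to be $\lambda$.) The penalties differ only for $0<|x|<\lambda$. Moreover, $F_H$ is convex and $F_H\le F_0$.

We say that $g$ has *order* $q\in[0,1]$ if it is even, vanishes at $0$, is concave and nondecreasing on $[0,\infty)$, and satisfies

$$\tfrac12\lambda^{2-q}|x|^q\le g(x)\le\lambda^{2-q}|x|^q\qquad(0<|x|\le\lambda).$$

The hard, soft and SCAD penalties have order $1$. The $\ell_q$ penalty normalized as in [1] has order $q$, and $g_0$ has order $0$.

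*B. Positive Definite Estimator*

Let

$$\mathcal P=\{X:X\succeq\varepsilon I\},\qquad \mathcal C=\{X\in\mathcal P:\operatorname{diag}(X)=I\}.$$

The estimator of [1] is a global minimizer $\hat\Theta$ of $F$ over $\mathcal C$. Minimizing over $\mathcal P$ gives the covariance version, as in [6].

## III. THE GAP BETWEEN THE TWO PENALTIES

We first describe how to make a feasible matrix sparse.

**Lemma 1.** Let $E$ be symmetric, with zero diagonal and absolute row sums at most $\mu$, and let $\tau>0$. One can compute in polynomial time a symmetric $\tilde E$, supported within the support of $E$, such that

$$\|\tilde E\|_0\le C\|E\|_1/\tau,\qquad \|\tilde E\|_1\le4\|E\|_1,\qquad \|\tilde E-E\|_2\le6\sqrt{\tau\mu}.$$

*Proof:* See Appendix A.

Given $X\in\mathcal C$, let $E$ consist of its off-diagonal entries of modulus at most $\tau$. Set

$$X'=X-E+\tilde E,\quad \rho=\|\tilde E-E\|_2,\quad X''=I+\frac{1-\varepsilon}{1-\varepsilon+\rho}(X'-I).\tag{1}$$

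Since $X'\succeq(\varepsilon-\rho)I$, we have $X'+\rho I\in\mathcal P$ and $X''\in\mathcal C$. Also,

$$\|X''-X\|_F\le\|\tilde E-E\|_F+2\rho\|X-I\|_F.\tag{2}$$

Define the *row sparsity* of $X$ as $\max_i\sum_{j\ne i}\min(1,|X_{ij}|/\lambda)$.

**Theorem 1.** The following hold with absolute constants.

(i) Let $X\in\mathcal C$ have row sparsity at most $k$, where $k\ge1$. Put $G=\min(\sqrt k,d^{1/3})$ and $\tau=\lambda/G$. Then $F_0(X'')\le CG\,F_H(X)$ for every $S$.

(ii) For every $k\ge32$ and $\lambda\le k^{-2}$, there are $d\le k^4$ and $S\in\mathcal C$ such that $F_H$ has a minimizer over $\mathcal C$ with row sparsity at most $k$, and

$$\min_{\mathcal C}F_0\ge c\sqrt k\,\min_{\mathcal C}F_H>0.$$

*Proof:* See Appendix A.

Thus one convex program followed by (1) approximates the global $\ell_0$ optimum within a factor $O(\sqrt k)$. No rounding procedure can do better relative to the convex value.

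## IV. STATISTICAL PROPERTIES

For $0<p\le1$, $M\ge1$ and $\varepsilon\le\xi\le1/2$, consider the approximately sparse class

$$\mathcal M(p,M,\xi)=\Big\{\Theta:\ \operatorname{diag}(\Theta)=I,\ \max_i\sum_{j\ne i}|\Theta_{ij}|^p\le M,\ \varphi_{\min}(\Theta)\ge\xi\Big\}.$$

Let $\Theta^0$ be the true matrix. Our results are deterministic on the event

$$\|S-\Theta^0\|_{\max}\le\lambda/8.\tag{3}$$

For the sample correlation matrix of $n$ sub-Gaussian observations, (3) has probability tending to one when $d\to\infty$ and $\lambda=c_0\sqrt{\log d/n}\to0$ with $c_0$ large [2], [7].

Let $\gamma=\xi-\varepsilon$ be the eigenvalue margin. With $1/0=\infty$, define

$$r_0=dM\lambda^{2-p},\qquad L=\max\Big\{1,\ \min\Big[M^{\frac1{2-q}},\ \Big(\frac{M\lambda^{2-p}}{\gamma^2}\Big)^{\frac1{2-p}}\Big]\Big\},\qquad r_*=r_0L^{(p-q)_+}.$$

Here $r_0$ is the rate of unconstrained thresholding, which is minimax under the conditions of [4].

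**Theorem 2.** Let $g$ have order $q$.

(i) If $\Theta^0\in\mathcal M(p,M,\xi)$ and (3) holds, every global minimizer over $\mathcal C$ satisfies $\|\hat\Theta-\Theta^0\|_F^2\le Cr_*$.

(ii) Suppose that $M^3\lambda^{2-p}\le1$ and $d\ge M^5\lambda^{-2p}$. There is a $\Theta^0\in\mathcal M(p,M,\xi)$ such that, for every $S$ satisfying (3), every global minimizer over $\mathcal C$ satisfies $\|\hat\Theta-\Theta^0\|_F^2\ge cr_*$.

(iii) If either the diagonal constraint or the eigenvalue constraint is dropped, (i) holds with $r_0$ in place of $r_*$.

*Proof:* See Appendix B.

When $\gamma=0$, the worst-case squared errors have the following orders.

| Penalty | Over $\mathcal C$ (sharp) | Over $\mathcal P$ (upper bound) |
|---|---|---|
| Hard, soft, SCAD, or $\ell_q$ with $q\ge p$ | $r_0$ | $r_0$ |
| $\ell_q$ with $q<p$ | $r_0M^{(p-q)/(2-q)}$ | $r_0$ |
| $\ell_0$ | $r_0M^{p/2}$ | $r_0$ |

Part (ii) allows $M$, and hence the loss, to be a power of $n/\log d$. In that range, for $q<p$ and $M\to\infty$, the loss is bounded if and only if $\gamma\gtrsim\sqrt M\lambda^{1-p/2}$. The condition in [1, Theorem 3] amounts to $\gamma\gtrsim M\lambda^{1-p}$, which is stronger by a factor $\sqrt{M\lambda^{-p}}$.

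By (iii), imposing the correct diagonal can make the estimator worse. This is a cost of estimating the correlation matrix first.

## V. EXTENSION TO ARBITRARY SPARSE ESTIMATORS

The obstruction does not depend on penalization. For $s\ge1$, put $\sigma^2=M^{2/p}s^{1-2/p}$ and

$$e_s(\mathcal K)=\sup_{\Theta\in\mathcal M(p,M,\varepsilon)}\ \min\{\|Y-\Theta\|_F^2:\ Y\in\mathcal K,\ \|Y\|_0\le ds\}.$$

Without constraints, keeping the largest entries gives the classical bound $O(d\sigma^2)$.

**Theorem 3.** We have $e_s(\mathcal P)\le Cd\sigma^2$ and $e_s(\mathcal C)\le CdM\sigma^2$. If $M\sigma\le1$ and $d\ge2^{13}Ms^2$, then $e_s(\mathcal C)\ge cdM\sigma^2$.

*Proof:* See Appendix C.

Consider the range of Theorem 2(ii), with $\gamma=0$ and $M\to\infty$. For a small constant $a$, the choice $s=aM^{2/(2-p)}\lambda^{-p}$ meets the conditions of Theorem 3 and gives $dM\sigma^2=a^{1-2/p}r_0$. Hence, for some $\Theta^0$, every estimate in $\mathcal C$ with squared error $O(r_0)$ has at least a constant multiple of

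$$M^{p/(2-p)}\cdot dM\lambda^{-p}$$

nonzero entries. Thresholding needs only $O(dM\lambda^{-p})$.

This also shows how the hard penalty retains its rate. By (8) below, its estimate has only $O(dM\lambda^{-p})$ entries of modulus at least $\lambda$. At this $\Theta^0$, almost all of its nonzero entries therefore take values that hard thresholding never outputs.

## VI. THE EXTREMAL EXAMPLE

*A. Construction*

We use the incidence geometry underlying Wenger's graphs [17]. Let $h\ge2$ be a power of two, and let $\mathbb F$ be the field with $h$ elements. The *points* are the elements of $\mathbb F^4$. The *lines* are the translates of $\mathbb Fu_a$, where $u_a=(1,a,a^2,a^3)$ and $a\in\mathbb F$.

There are $h^4$ points and $h^4$ lines, and the incidence graph is $h$-regular. Call two distinct points *neighbors* if they share a line. Any set of at most four of the $u_a$ is linearly independent. Consequently:

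- each point has $h(h-1)$ neighbors;
- two neighbors have $h-2$ common neighbors;
- any other two distinct points have at most two common neighbors.

Let $B_0$ be the point-line incidence matrix, with arbitrary signs. Positive signs give $\|B_0\|_2=h$. Every $h$-regular bipartite graph has a signing of spectral norm at most $2\sqrt{h-1}$ [18], so we may instead arrange $\|B_0\|_2^2\le4h$.

Let $w\ge1$ be an integer with $2wh^4\le d$. Let $D$ be the largest multiple of $wh^4$ not exceeding $d/2$, so $D\ge d/4$. Take $D/h^4$ disjoint copies of the geometry, with block diagonal incidence matrix $B$, and split the copies into groups of $w$. A *cluster* consists of the $w$ copies of one point within a group. Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ that averages over clusters.

For $x>0$ satisfying

$$wx\|B\|_2^2\le1,\tag{4}$$

define the $d\times d$ matrices

$$T=\begin{pmatrix}(1-hx)w\Pi+xBB^T&\sqrt xB&0\\ \sqrt xB^T&I&0\\0&0&I\end{pmatrix},\qquad\Theta^0=\xi I+(1-\xi)T.\tag{5}$$

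Since $\|B\|_2^2\ge h$, we have $hx\le1$. Thus $T\succeq0$, and $T$ has unit diagonal. Its nonzero off-diagonal entries are $1-hx$ within clusters, $\pm x$ between neighbors, and $\pm\sqrt x$ at incidences. For every $a>0$,

$$\max_i\sum_{j\ne i}|\Theta^0_{ij}|^a\le w-1+h^2x^a+hx^{a/2}.\tag{6}$$

*B. The Cost of Changing Small Entries*

**Lemma 2.** Let $Y\in\mathcal C$ and $\Delta=Y-\Theta^0$. Let $\Lambda$ be the sum of $|\Delta_{ij}|$ over ordered pairs of neighbors. Then

$$h\Lambda\le2\|\Delta\|_1+15h^2\sqrt{D/w}\,\|\Delta\|_F+4\gamma Dh^2.\tag{7}$$

If also $\gamma=0$, $w\le h^2$ and $\|Y\|_0\le Dh^2/4$, then $\|\Delta\|_F\ge\sqrt{Dw}\,hx/152$.

*Proof:* Define a $D\times D$ matrix $U$ by $U_{ij}=\operatorname{sign}(\Delta_{ij})$ for neighbors and $U_{ij}=0$ otherwise. Put

$$Z=(hI-U)^2\succeq0.$$

The diagonal entries of $Z$ are at most $2h^2$. For neighbors, $|Z_{ij}+2hU_{ij}|\le h$. The other entries have modulus at most $2$ within a copy and vanish between copies. Hence $\operatorname{tr}Z\le2Dh^2$ and $\|Z\|_F^2\le17Dh^4$.

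Define the $d\times D$ matrices

$$V_0=\begin{pmatrix}I\\0\\0\end{pmatrix},\qquad V=\begin{pmatrix}I-\Pi\\-\sqrt xB^T(I-\Pi)\\0\end{pmatrix}.$$

Because $\Delta$ has zero diagonal,

$$\langle\Delta,V_0ZV_0^T\rangle\le-h\Lambda+2\|\Delta\|_1.$$

Direct multiplication gives $TV=0$, and (4) gives $\|V\|_2^2\le2$. Therefore $V^T\Delta V=V^T(Y-\xi I)V\succeq-2\gamma I$, so

$$\langle\Delta,VZV^T\rangle\ge-4\gamma Dh^2.$$

Each column of $Z$ is supported in one copy, so its support meets each cluster at most once. Thus $\|\Pi Z\|_F^2=\|Z\|_F^2/w$. With (4), this gives $\|(V-V_0)Z\|_F^2\le2\|Z\|_F^2/w$. It follows that

$$\|VZV^T-V_0ZV_0^T\|_F\le(1+\sqrt2)\|(V-V_0)Z\|_F\le15h^2\sqrt{D/w}.$$

The last three displays prove (7).

For the second claim, there are at least $Dh^2/2$ ordered neighbor pairs, and $Y$ vanishes on at least $Dh^2/4$ of them. Hence $\Lambda\ge Dh^2x/8$. Also $\|\Delta\|_0\le4Dh^2$, so

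$$2\|\Delta\|_1\le4h\sqrt D\,\|\Delta\|_F\le4h^2\sqrt{D/w}\,\|\Delta\|_F.$$

Substituting in (7) proves the claim. ∎

## VII. CONCLUSION

A thresholding rule does not determine the accuracy of its positive definite version. We found the sharp relaxation gap in terms of row sparsity, and the sharp Frobenius rate in terms of the order of the penalty and the eigenvalue margin.

The statistical lower bound concerns global minimizers under (3), in the range of Theorem 2(ii). In terms of dimension alone, Theorem 1 places the exponent of the worst gap between $1/8$ and $1/3$. We have not determined that exponent.

## APPENDIX A

**Proof of Lemma 1:** We use the following theorem of [15]. Suppose $A=\sum_ea_ea_e^T$ has $\|A\|_2\le1$ and $\operatorname{tr}A\le t$, where $t\ge1$, and let $0<\eta<1$. Then one can compute in polynomial time weights $s_e\ge0$, of which $O(t/\eta^2)$ are nonzero, such that $\|\sum_es_ea_ea_e^T-A\|_2\le\eta$.

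We may take $\mu$ to be the largest absolute row sum, so $\|E\|_1\ge2\mu$. If $\tau\ge\mu$, take $\tilde E=0$. Otherwise, let $\alpha^2=2\mu/\|E\|_1$ and

$$v_{ij}=\big(e_i+\operatorname{sign}(E_{ij})e_j,\ \alpha\big)\in\mathbb R^{d+1},\qquad Q=\sum_{i<j}|E_{ij}|v_{ij}v_{ij}^T.$$

The leading $d\times d$ block of $Q$ has off-diagonal part $E$ and norm at most $2\mu$. The last diagonal entry is $\mu$. Hence $\|Q\|_2\le3\mu$ and $\operatorname{tr}Q\le\frac32\|E\|_1$.

Apply the theorem to $Q/(3\mu)$, with $t=\|E\|_1/(2\mu)$ and $\eta=\sqrt{\tau/\mu}$, and set $\tilde E_{ij}=s_{ij}E_{ij}$. The bound on $\|\tilde E\|_0$ is immediate. The reweighted $Q$ is within $3\sqrt{\tau\mu}$ of $Q$, and removing the diagonal at most doubles a spectral norm. Finally, the last diagonal entry gives $\alpha^2\|\tilde E\|_1/2\le4\mu$. ∎

**Proof of Theorem 1:** Write $N(X)=\sum_{i\ne j}\min(1,|X_{ij}|/\lambda)$. The hard penalty of $X$ lies between $\lambda^2N(X)/2$ and $\lambda^2N(X)$.

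(i) Let $N=N(X)$. Then $\|E\|_1\le\lambda N$ and $\|X-I\|_F^2\le N$. The absolute row sums of $E$ are at most $\min(k\lambda,d\tau)$, so $\rho\le6\lambda\sqrt G$. Therefore

$$\|\tilde E-E\|_F^2\le\rho\|\tilde E-E\|_1\le30G\lambda^2N.$$

By (2), $\|X''-X\|_F^2\le CG\lambda^2N$. At most $GN$ off-diagonal entries of $X$ exceed $\tau$ in modulus, so $\|X''\|_0\le CGN$. Hence

$$F_0(X'')\le\|X-S\|_F^2+CG\lambda^2N\le CG\,F_H(X).$$

(ii) Let $w=\lfloor k/16\rfloor$, and let $h$ be the smallest power of two with $h\ge w^{3/4}$. Use (5) with positive signs and

$$\xi=\varepsilon,\qquad x=\lambda w/h^2,\qquad d=2D=2wh^4\le k^4.$$

Condition (4) reads $\lambda w^2\le1$, which holds. Take $S=\Theta^0$. Its row sparsity is at most $2w+h\le4w$, so

$$0<\min_{\mathcal C}F_H\le F_H(S)\le8Dw\lambda^2.$$

By Lemma 2, every $Y\in\mathcal C$ has $\|Y\|_0>Dh^2/4$ or $\|Y-S\|_F^2\ge cDw^3\lambda^2/h^2$. In both cases $F_0(Y)\ge cDw^{3/2}\lambda^2$. This proves the bound on the ratio.

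It remains to check the row sparsity of a minimizer. The matrix $S$ is invariant under permutations of the copies, translations of $\mathbb F^4$, and the linear maps $u_a\mapsto u_{a+b}$. These generate a group that is transitive on the $D$ points and on the $D$ lines. By convexity, averaging a minimizer of $F_H$ over this group gives an invariant minimizer $X$. Since $N(X)\le16Dw$, each row contributes at most $16w\le k$. ∎

## APPENDIX B

Let $\psi(0)=0$ and $\psi(y)=\lambda^{2-q}\min(|y|,\lambda)^q$ for $y\ne0$. Define

$$\mathcal E(X)=\|X-\Theta^0\|_F^2+\sum_{i\ne j}\psi(X_{ij}).$$

**Lemma 3.** Assume (3) and $\Theta^0\in\mathcal M(p,M,\xi)$. If $F(X)\le F(Y)$, then

$$\mathcal E(X)\le12\,\mathcal E(Y)+40r_0,\qquad\lambda\|X-\Theta^0\|_1\le2\,\mathcal E(X)+3r_0.\tag{8}$$

*Proof:* The assumptions on $g$ give $\psi(y)/2\le g(y)\le\psi(y)+\lambda|y|$. Also $\lambda|y|\le\psi(y)+y^2$.

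Consider an off-diagonal entry with true value $\theta$, observed value $\theta+\nu$ and candidate value $y=\theta+\delta$. Put $\kappa=\lambda\min(|\theta|,\lambda)$. Up to a term independent of $y$, its contribution to $F$ is

$$f=\tfrac12\delta^2-\nu\delta+g(y)-g(\theta)I(|\theta|>\lambda).$$

If $|\theta|>\lambda$, subadditivity of $g$ gives

$$|f-\delta^2/2|\le\lambda^2+\tfrac98\lambda|\delta|\le\delta^2/4+3\kappa,$$

and $\psi(y)\le\kappa$. If $|\theta|\le\lambda$, then $\lambda|y|\le\psi(y)+2\delta^2+2\kappa$. In both cases,

$$\lambda|\delta|\le\psi(y)+2\delta^2+3\kappa,$$

$$\tfrac14\big(\delta^2+\psi(y)\big)-4\kappa\le f\le3\big(\delta^2+\psi(y)\big)+4\kappa.$$

A diagonal entry contributes $\delta^2/2-\nu\delta$, which lies between $\delta^2/4-\lambda^2$ and $\delta^2+\lambda^2$. Sum over all entries, using $\sum\kappa\le r_0$ and $d\lambda^2\le r_0$. ∎

**Proof of Theorem 2(i) and (iii):** By (8), it suffices to exhibit a feasible $Y$ with small $\mathcal E(Y)$.

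If $q\ge p$, take $Y=\Theta^0$, for which $\mathcal E(Y)\le r_0$. Without the eigenvalue constraint, hard thresholding $\Theta^0$ off the diagonal at level $\lambda$ gives the same bound for every $q$.

Now let $q<p$ and $\tau\le\lambda$. Put

$$r(\tau)=dM\lambda^{2-q}\tau^{q-p}\ge r_0,\qquad\tau_*=\lambda/L,$$

so that $r_*=r(\tau_*)$. Apply (1) to $X=\Theta^0$. The absolute row sums of $E$ are at most $M\tau^{1-p}$, so

$$\rho^2\le36M\tau^{2-p},\qquad\|X'-\Theta^0\|_F^2\le d\rho^2,\qquad\|X'\|_0\le C_0dM\tau^{-p}.\tag{9}$$

The retained entries contribute at most $r(\tau)$ to $\sum\psi$. By Hölder's inequality, $\tilde E$ contributes at most $\lambda^{2-q}\|\tilde E\|_0^{1-q}\|\tilde E\|_1^q\le Cr(\tau)$. Shrinkage does not increase $\psi$. Hence, with absolute constants,

$$\mathcal E(X')\le Cr(\tau),\qquad\mathcal E(X'')\le Cr(\tau)+CM\tau^{2-p}\|\Theta^0-I\|_F^2.\tag{10}$$

There are three cases.

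- Over $\mathcal P$, take $\tau=\lambda$ and $Y=X'+\rho I$.
- Over $\mathcal C$ with $L=M^{1/(2-q)}$, take $\tau=\tau_*$ and $Y=X''$. Here $\|\Theta^0-I\|_F^2\le dM$ and $dM^2\tau_*^{2-p}=r_*$.
- In the remaining case, $M\tau_*^{2-p}\le\gamma^2$. Taking $\tau=\tau_*/36$ gives $\rho\le\gamma$, so $Y=X'$ lies in $\mathcal C$. ∎

**Proof of Theorem 2(ii):**

*Step 1: the bound $cr_0$.* Let $b=\lfloor M\lambda^{-p}\rfloor$, so $b+1\le d$. Form $\Theta^0$ from as many diagonal blocks of size $b+1$ as possible, with off-diagonal entries $\lambda/8$, and pad with an identity. This matrix belongs to the class.

By (3), $|S_{ij}|\le\lambda/4$ for $i\ne j$. For $y\ne0$,

$$y^2/2-S_{ij}y+g(y)\ge\big(y^2+\psi(y)\big)/4>0.$$

Thus $\hat\Theta=I$, and its squared error is at least $cr_0$. This settles the case $q\ge p$.

*Step 2: parameters for $q<p$.* We will choose a small constant $\eta\in(0,1)$ and then a large constant $K\ge\max(16,1/\eta)$. If $L<K$, Step 1 suffices. Otherwise $\gamma^2\le M\tau_*^{2-p}$, and we set

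$$\tau=K\tau_*\le\lambda,\qquad x=\eta\tau,\qquad w=\big\lceil(\lambda/\tau)^{2-q}\big\rceil.$$

Since $1\le(\lambda/\tau)^{2-q}\le M/K$, we have $M\ge K$ and $w\le2M/K$. Choose a power of two $h\ge2$ with

$$M/16<h^2x^p\le M/4.$$

Use (5) with $\|B\|_2^2\le4h$. Condition (4) holds because $(4whx)^2\le16M^3\lambda^{2-p}/K^2\le1$. Since $x\ge\tau_*\ge\lambda/M$, we also have $2wh^4\le M^5\lambda^{-2p}\le d$.

By (6), $\Theta^0\in\mathcal M(p,M,\xi)$ and $\|\Theta^0-I\|_F^2\le dw$. Since $dwM\tau^{2-p}\le2r(\tau)$, (8) and (10) give

$$\mathcal E(\hat\Theta)\le C_1r(\tau),\qquad r(\tau)\le64Dh^2\eta^p\lambda^{2-q}\tau^q,\tag{11}$$

with $C_1$ absolute.

*Step 3: the estimator changes many small entries.* Each off-diagonal entry with $|\hat\Theta_{ij}|\ge x/4$ contributes at least $\lambda^{2-q}(\eta\tau)^q/4$ to $\mathcal E(\hat\Theta)$. By (11), there are at most $256C_1\eta^{p-q}Dh^2$ such entries. Fix $\eta$ so that this number is at most $Dh^2/4$.

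There are at least $Dh^2/2$ ordered neighbor pairs, each with $|\Theta^0_{ij}|\ge x/2$. Hence, for $Y=\hat\Theta$ in Lemma 2,

$$h\Lambda\ge Dh^3x/16.$$

*Step 4: the resulting error.* We have $(\lambda/\tau)^{1-q}\le\sqrt w\le6h/\sqrt K$. Thus (8) and (11) give

$$2\|\Delta\|_1\le\frac{C_2Dh^3x}{\eta\sqrt K},$$

with $C_2$ absolute. Also $\gamma^2\le16h^2x^p\tau_*^{2-p}\le16h^2x^2/(\eta K)$, so

$$4\gamma Dh^2\le\frac{16Dh^3x}{\sqrt{\eta K}}.$$

Fix $K$ so that these two bounds sum to at most $Dh^3x/32$. Then (7) yields

$$\|\Delta\|_F^2\ge\frac{Dwh^2x^2}{480^2}\ge c\,d\Big(\frac\lambda\tau\Big)^{2-q}M(\eta\tau)^{2-p}\ge cr_*.\qquad∎$$

## APPENDIX C

**Proof of Theorem 3:** Take $\tau=(C_0M/s)^{1/p}$ in (9), which holds for every $\tau>0$. Then $\|X'\|_0\le ds$ and $\rho^2\le C\sigma^2$. The matrix $X'+\rho I$ proves the bound for $\mathcal P$. By (2) and $\|\Theta^0-I\|_F^2\le dM$, the matrix $X''$ proves the upper bound for $\mathcal C$.

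For the lower bound, choose a power of two $h$ with $16s\le h^2<64s$. Use (5) with $\|B\|_2^2\le4h$ and

$$\xi=\varepsilon,\qquad w=\lceil M/2\rceil,\qquad x=\big(M/(16h^2)\big)^{1/p}.$$

Then $c\sigma\le hx\le\sigma/16$. The assumption $M\sigma\le1$ gives (4), and it also gives $w\le M\le s\le h^2$. The assumption on $d$ gives $2wh^4\le d$, and (6) gives $\Theta^0\in\mathcal M(p,M,\varepsilon)$.

Since $ds\le Dh^2/4$, Lemma 2 shows that every $Y\in\mathcal C$ with $\|Y\|_0\le ds$ satisfies

$$\|Y-\Theta^0\|_F^2\ge cDwh^2x^2\ge cdM\sigma^2.\qquad∎$$
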